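\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Deep Neural Network Approximation of Power Series\\ up to the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the approximation of absolutely convergent power series by ReLU networks of fixed width and depth $L$ deteriorates at distance $\delta$ from the boundary of $[-1,1]^d$. Exponential convergence lasts until $\log(1/\delta)$ is about $L^{2/d}$, where the error becomes roughly $L^{-2}$. On the closed cube the exact order is $L^{-1}$, with a constant polynomial in $d$.
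\end{abstract}

\section{Introduction}

Analytic functions are a standard example of what depth can do for a neural network. \citet{ew} showed that a power series which converges absolutely on $[-1,1]^d$ is approximated by ReLU networks of fixed width and depth $L$ with error $\OO(\exp(-c\,\delta L^{1/(2d)}))$ on $[-1+\delta,1-\delta]^d$. Following them, we call any rate $\exp(-cL^\gamma)$ exponential. Their hypothesis concerns the closed cube, but their conclusion does not, and it gives no decay once $\delta\le L^{-1/(2d)}$. What does the margin $\delta$ really cost, and what is left at $\delta=0$?

Later work has improved the exponent while keeping a margin. \citet{osz} obtained the error $\exp(-cN^{1/(d+1)})$ with $N$ weights, and \citet{lsw} obtained $\exp(-cL^{1/(d+2)})$ at fixed width. Both assume a holomorphic extension beyond the cube, and their constants depend on how far it reaches. \citet{lfz} and \citet{hz} treat power series with other architectures or activations, again on interior cubes. \citet{mops} do reach a singular boundary, by geometric meshes, but under weighted derivative bounds that absolute convergence does not imply. We know of no earlier rate for the class of \citet{ew} on the closed cube.

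The closest work on lower bounds is that of \citet{siegel}, which builds on \citet{sontag}. Siegel showed that fitting arbitrary labels at $N$ points with exponentially small separation takes $\Omega(N)$ parameters. He deduced a lower bound of order $1/W$ for uniform approximation of the Sobolev class $W^{d,1}$ with $W$ parameters. We use the same principle, that the locations of features cost parameters. His compactly supported bumps are not available among power series, and the relevant scale becomes doubly exponential.

Our results, for the worst case over the class, are as follows.
\begin{enumerate}
\item The error $\exp(-c_dL^{1/(d+1)})$ is achieved at fixed width, uniformly for $\delta\ge2^{-L^{1/d}}$. If $\log(1/\delta)=L^\alpha$, the convergence is exponential for $\alpha<2/d$, and we find the exact exponent for $1/d\le\alpha<2/d$. For $\alpha>2/d$ the error is $L^{-2}$ up to logarithms.
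\item For much smaller margins the error has the exact order $\min\{L,\log\log(1/\delta)\}/L^2$.
\item On the closed cube the error lies between $c/L$ and $Cd^6/L$, with absolute constants. So there is no curse of dimensionality. The lower bound persists for powers of ReLU, sigmoids and similar activations.
\end{enumerate}

Our bounds do not match when $\log(1/\delta)\ll L^{1/d}$, which includes fixed $\delta$, and a logarithmic gap remains in the $L^{-2}$ range. The width is $d+\OO(1)$, and we do not try to reduce it to $d+4$. The weights are not bounded. At $\delta=0$ they cannot be, because the monomials are not equicontinuous.

\section{The setup of the problem}

We use the following conventions.
\begin{enumerate}
\item $\sigma(t)=\max(t,0)$, and $\log$ is to base $2$.
\item For a real power series $f(x)=\sum_{k\in\mathbb N^d}a_kx^k$, put $\|f\|_\A=\sum_k|a_k|$ and $\A_d=\{f:\|f\|_\A\le1\}$.
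\item For $0\le\delta\le1/2$, put $Q_\delta=[-1+\delta,1-\delta]^d$ and $m=\log(1/\delta)\in[1,\infty]$. The uniform distance on $Q_\delta$ is $\dist_\delta$.
\item A statement holds for \emph{generic} $x$ if there is a finite set $Z\subset\mathbb R$ such that it holds for all $x\in Q_\delta$ with no coordinate in $Z$.
\item The constants $c$, $C$ and those in $\OO(\cdot)$ are absolute. A subscript $d$ allows dependence on $d$. They may change from line to line.
\end{enumerate}

\begin{defn}[\citealp{ew}]
A network in $\F_{L,M}$ has $L$ layers of $M$ hidden variables. Each hidden variable is $\sigma$ of an affine function of $x$ and of the preceding layer. The output is an affine function of $x$ and of all hidden variables.
\end{defn}

On a cube, such a function is a standard ReLU network of depth $L+1$ and width $M+d+1$. Moreover $\F_{L,M}+\F_{L',M}\subseteq\F_{L+L',M}$ \citep[Propositions 2 and 3]{ew}. We will describe our networks through programs.

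\begin{defn}
A \emph{program} has read-only inputs $x_1,\dots,x_d$, a number of real registers bounded by an absolute constant, and a finite list of instructions
\[
\text{if } A>0 \text{ then } r\leftarrow r+B.
\]
Here $r$ is a register, and the \emph{test} $A$ and the increment $B$ are affine functions of the inputs and registers. The registers start at zero, and one of them is the output. The \emph{length} is the number of instructions. The program \emph{computes $f$ within $\eps$} if, for generic $x$, no test vanishes and the output is within $\eps$ of $f(x)$.
\end{defn}

Taking $A=1$ gives any affine assignment. Saving a test in a register makes a block of assignments conditional. Loops are unrolled, so the coefficients may depend on the loop counters. Three subroutines will be used repeatedly.
\begin{enumerate}
\item[(S1)] Let $0\le u<2^b$ be an integer. For $t=b-1,b-2,\dots$, test $u-2^t+\frac12$ and subtract $2^t$ from $u$ if it is positive. This reads the binary digits from the left, at cost $\OO(1)$ each. Hence $\OO(b)$ instructions suffice to multiply a register by $u$ exactly, to remove the leading $b$ digits of a longer word, or (testing against $2^tp$) to reduce $u$ modulo a constant $p$. Integers are always compared with the offset $\frac12$, so these tests never vanish.
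\item[(S2)] Without the offset, the same loop finds $\lfloor u\rfloor$ for real $u\in[0,2^b)$. A test vanishes only if $u$ is an integer.
\item[(S3)] Let $\delta>0$. Start with $t=1-|x_i|$ and $j=0$. For $l=\lceil\log m\rceil,\dots,0$, if $2^{2^l}t<1$, multiply $t$ by $2^{2^l}$ and add $2^l$ to $j$. For generic $x$ this finds the integer $0\le j<m$ for which $2^j(1-|x_i|)\in(\frac12,1)$, and leaves this number in $t$. The cost is $\OO(\log 2m)$.
\end{enumerate}

Programs are discontinuous, but they can be turned into networks with no loss in the uniform norm. The use of shifted copies for this purpose follows \citet{lsyz}.

\begin{prop}\label{prop:sim}
There is an absolute constant $M$ with the following property. If a program of length $T$ computes $f\in\A_d$ within $\eps$ on $Q_\delta$, then $\dist_\delta(f,\F_{L,M})\le\eps$ for all $L\ge CdT$.
\end{prop}

\begin{proof}
Let $Z$ be the exceptional set, and let $\mu(y)$ be the least absolute value of a test in the run on input $y$. If $\mu(y)>0$, nearby inputs take the same branches, so $\mu$ and the output are continuous at $y$. Generic points are dense, so the output at such a $y$ is within $\eps$ of $f(y)$. It also follows that $\mu$ is lower semicontinuous.

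Fix a small $\eta>0$. Choose $\theta>0$ so that $d\theta$ is less than $\eta/2$ and less than every gap of $Z$. For $x\in Q_\delta$ put
\[
x^{(l)}=(1-\eta)x+l\theta(1,\dots,1)\in Q_\delta,\qquad l=0,\dots,d.
\]
Each coordinate lies in $Z$ for at most one $l$, so $\max_l\mu(x^{(l)})>0$. By compactness this maximum is at least $2\gamma$ on $Q_\delta$, for some $\gamma>0$. Choose $K$ so that $K\gamma$ bounds all increments $|B|$ in all runs on $Q_\delta$.

Add a penalty register $p$, and replace each instruction by the simultaneous updates
\[
r\leftarrow r+\sigma\bigl(B-K\sigma(-A)\bigr)-\sigma\bigl(-B-K\sigma(-A)\bigr),
\qquad p\leftarrow p+\sigma(2-|A|/\gamma).
\]
Let $g(y)$ be the new output, clipped to $[-1,1]$, minus $3p$. If $p<1$ at the end, every test had $|A|>\gamma$. By induction the new run then agrees with the original one, and $\mu(y)>0$. If $p\ge1$, then $g(y)\le-2$. In both cases $g(y)\le f(y)+\eps$. If $\mu(y)\ge2\gamma$, the two runs agree and $p=0$, so also $g(y)\ge f(y)-\eps$. Therefore
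\[
\Bigl|\max_l g(x^{(l)})-f(x)\Bigr|\le\eps+\max_l|f(x^{(l)})-f(x)|,
\]
and the last term tends to zero uniformly as $\eta\to0$.

A register $r$ is carried by the two hidden variables $\sigma(\pm r)$, and every layer sees $x$. So each update takes $\OO(1)$ layers of bounded width. Perform the $d+1$ runs in succession, keeping the running maximum in one more register.
\end{proof}

The next fact is the bit extraction of \citet{bmm} and \citet{yar}, in the blocked form used by \citet{vys}.

\begin{prop}\label{prop:table}
Let $\phi$ map $\{0,\dots,2^b-1\}$ to itself and be constant on each of $S$ intervals that partition this set. Then $\phi(u)$ can be computed from $u$ with $\OO(\sqrt{Sb}+b)$ instructions.
\end{prop}

\begin{proof}
List the $S$ pairs (left endpoint, value) in increasing order. Cut the list into blocks of $h=\lceil\sqrt{S/b}\,\rceil$ pairs, repeating the last pair if necessary. Write each block as an integer with $2bh$ digits. Go through the blocks, and load a block into a register whenever $u$ is at least its first endpoint. Then read the pairs of the loaded block by (S1), and overwrite the answer whenever $u$ is at least the endpoint. The cost is $\OO(S/h+bh)$.
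\end{proof}

From now on $M$ is the constant of Proposition \ref{prop:sim}. The main theorem describes the worst-case error
\[
\E_d(L,\delta)=\sup_{f\in\A_d}\dist_\delta(f,\F_{L,M}).
\]

\begin{thm}\label{thm:main}
For every $d\ge1$ there is $\kappa_d\ge2$ such that the following holds for all $L\ge C_d$ and $0\le\delta\le1/2$, with $m=\log(1/\delta)$.
\begin{enumerate}
\item[(a)] If $m^d\le\kappa_dL^2$ and $\nu=(L^2/m^d)^{1/(d+1)}$, then
\[
c_d\bigl(\min\{\nu,L^{1/(d+1)}\}+\log L\bigr)\le\log\frac1{\E_d(L,\delta)}\le C_d(\nu+\log L).
\]
\item[(b)] If $\kappa_dL^2\le m^d\le\infty$, then
\[
c_d\,\frac{\min\{L,\ \log(m^d/L^2)\}}{L^2}\le\E_d(L,\delta)\le C_d\,\frac{\min\{L,\ \log m+(\log L)^{2d+4}\}}{L^2}.
\]
\end{enumerate}
\end{thm}

The two sides have the same order in (a) when $m^d\ge L$, and in (b) when $\log m\ge(\log L)^{2d+4}$.

\section{Proof}

There are two constructions. The first stores a Taylor polynomial for each box of a geometric mesh, of the kind used in $hp$ approximation \citep{mops}.

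\begin{lem}\label{lem:taylor}
Let $f\in\A_d$ and $\delta>0$, and let $n\ge\log2m$ be an integer. Then a program of length $\OO_d(\sqrt{m^dn^{d+1}}+n^{d+1})$ computes $f$ within $2^{-n}$ on $Q_\delta$.
\end{lem}

\begin{proof}
The intervals $\pm[1-2^{-j},1-2^{-j-1}]$, $0\le j<m$, cover $[-1+\delta,1-\delta]$. Each has a center $z$ and a half-length $h$ with $|z|+3h=1$. On a product of $d$ such intervals put $u_i=(x_i-z_i)/h_i\in[-1,1]$ and expand $f=\sum_k\beta_ku^k$. Then
\[
\sum_k|\beta_k|3^{|k|}\le\sum_k|a_k|\prod_i(|z_i|+3h_i)^{k_i}\le1.
\]
Keep only the terms with $k\in\{0,\dots,n\}^d$, and round each $\beta_k$ and $u_i$ down to a multiple of $2^{-b}$. The error is at most $3^{-n-1}+(dn+(n+1)^d)2^{-b}$. This is at most $2^{-n}$ for some $b=\OO_d(n)$.

By (S3) and (S2), the interval containing $x_i$ and the rounded value of $u_i=\sgn(x_i)(3-2^{j+2}(1-|x_i|))$ are found with $\OO_d(n)$ instructions. We recompute them whenever they are needed. There are $\OO_d(m^d)$ boxes. For each box, the integers $\lfloor2^b(1+\beta_k)\rfloor$ form a word of $\OO_d(n^{d+1})$ digits. Proposition \ref{prop:table} retrieves this word from the index of the box within the stated length.

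Now visit the indices $k$ in lexicographic order, keeping the current monomial in a register. At each index, read the next coefficient, multiply it by the monomial, and add the result to the output. When only $k_d$ increases, one multiplication updates the monomial. At the start of each of the $(n+1)^{d-1}$ rows, rebuild it with at most $dn$ multiplications. In total there are $\OO_d(n^d)$ exact multiplications, each of cost $\OO_d(n)$.
\end{proof}

The second construction ignores analyticity and treats each monomial as a distribution function. For the next three lemmas fix $0<\eps\le1/2$ and $R=2^b$ with $d/\eps\le R<2d/\eps$. A \emph{code} is a pair $(s,r)\in\{\pm1\}^d\times\{0,\dots,R-1\}^d$, stored as one integer with $d(b+1)$ digits. For $\alpha=(e,\xi)\in\{0,1\}^d\times\{0,\dots,R-1\}^d$ define
\[
\chi_\alpha(s,r)=\prod_{i=1}^d s_i^{e_i}\,\mathbf 1[\xi_i\le r_i].
\]

\begin{lem}\label{lem:code}
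For $f\in\A_d$ there is a function $F=\sum_\alpha w_\alpha\chi_\alpha$ with $\sum_\alpha|w_\alpha|\le1$ and the following property. A program of length $\OO(dR)$ maps generic $x\in Q_\delta$, with no vanishing test, to a code satisfying $|f(x)-F(s,r)|\le2\eps$. If $\delta>0$, there is also such a program of length $\OO(d(\sqrt{R\lambda}+\lambda))$, where $\lambda=b+\lceil\log(m+1)\rceil$.
\end{lem}

\begin{proof}
The function $\Phi_i(t)=\sum_k|a_k|t^{k_i}$ is continuous and nondecreasing from $[0,1]$ to $[0,1]$. If $x_iy_i\ge0$ for all $i$, telescoping each monomial gives
\begin{equation}\label{eq:mod}
|f(x)-f(y)|\le\sum_i\bigl|\Phi_i(|x_i|)-\Phi_i(|y_i|)\bigr|.
\end{equation}
Choose $0=t_{i,0}\le\dots\le t_{i,R}=1$ so that $\Phi_i$ increases by at most $1/R$ between consecutive points. Put $F(s,r)=f(s_1t_{1,r_1},\dots,s_dt_{d,r_d})$. Each sequence $r_i\mapsto t_{i,r_i}^{k_i}$ is nondecreasing with values in $[0,1]$. It is therefore a nonnegative combination of the steps $\mathbf 1[\xi_i\le r_i]$, of total weight at most $1$. Multiplying out, with $e_i\equiv k_i\pmod2$, gives the required form of $F$.

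The first program sets $s_i=\sgn x_i$ and $r_i=\rho_i(|x_i|)$, where $\rho_i(t)=\max\{r<R:t_{i,r}\le t\}$. This takes $\OO(R)$ comparisons per coordinate. By \eqref{eq:mod} the error is at most $d/R\le\eps$.

The second program first rounds $1-|x_i|$ to floating point. It finds $j$ by (S3), and then $q=\lfloor2^{j+1}R(1-|x_i|)\rfloor\in[R,2R)$ by (S2). The number $z_i=1-q/(2^{j+1}R)$ satisfies $0\le z_i-|x_i|\le(1-z_i)/R$. Since $kt^{k-1}\le1/(1-t)$, we have $\Phi_i'(t)\le1/(1-t)$, and hence $\Phi_i(z_i)-\Phi_i(|x_i|)\le1/R$. So the choice $r_i=\rho_i(z_i)$ has error at most $2\eps$. Finally, $z_i$ is an increasing function of the integer $u=jR+2R-1-q<2^\lambda$. Thus $r_i$ is a step function of $u$ with at most $R$ steps, and Proposition \ref{prop:table} applies.
\end{proof}

Next we make $F$ sparse, in two standard ways. One is random sampling, as in \citet{barron}. The other is the dyadic argument of \citet{beck}. It rests on the following theorem of \citet{bf}. If every index belongs to at most $D$ sets of a finite family, then the entries of any real vector can be rounded up or down to integers so that the sum over each set changes by at most $D$.

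\begin{lem}\label{lem:sparse}
There are integers $z_\alpha$ and $1\le N\le C\min\{db\,\eps^{-2},\,2^d(b+1)^{2d}\eps^{-1}\}$ such that $\sum_\alpha|z_\alpha|\le2N$ and $|F-N^{-1}\sum_\alpha z_\alpha\chi_\alpha|\le\eps$ at every code.
\end{lem}

\begin{proof}
Draw $N$ independent terms, each equal to $\sgn(w_\alpha)\chi_\alpha$ with probability $|w_\alpha|$ and to $0$ otherwise. By Hoeffding's inequality, their mean differs from $F$ by more than $\eps$ at some code with probability at most $2^{d(b+1)+1}\exp(-N\eps^2/2)$. This proves the first bound.

For the second, divide the indices with $w_\alpha\ne0$ into $2^{d+1}$ classes according to $e$ and $\sgn w_\alpha$. Consider the subsets of a class in which $\xi$ is restricted to a product of dyadic intervals. Each index lies in at most $(b+1)^d$ of them. Round the numbers $N|w_\alpha|$ by the Beck--Fiala theorem, and restore the signs to get $z_\alpha$. The box $\{\xi\le r\}$ is a disjoint union of at most $b^d$ dyadic boxes, so the error at any code is at most $2^{d+1}(b+1)^{2d}/N$. Also $\sum|z_\alpha|\le N+2^{d+1}(b+1)^d$. Take $N=\lceil2^{d+1}(b+1)^{2d}/\eps\rceil$.
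\end{proof}

Adding these terms one at a time would be too slow. We arrange them in a square, in the spirit of \citet{ps}, and process a whole row at once by the Chinese remainder theorem. Such packing is familiar from homomorphic encryption \citep{sv}.

\begin{lem}\label{lem:sum}
If the integers $z_\alpha$ satisfy $\sum|z_\alpha|\le2N$, then $\sum z_\alpha\chi_\alpha(s,r)$ can be computed from the code with $\OO(db\sqrt N\log2N)$ instructions.
\end{lem}

\begin{proof}
Let $h=\lceil\sqrt{2N}\,\rceil$, and write the sum as $\sum_{l,j=1}^h\zeta_{lj}\chi_{\alpha_{lj}}$ with $\zeta_{lj}\in\{-1,0,1\}$. Among the first $3h$ primes choose $2h<p_1<\dots<p_h\le9h^2$, and put $P=\prod_jp_j$. For integers $c_1,\dots,c_h$, let $\langle c_j\rangle$ be the integer in $[0,P)$ congruent to $c_j$ modulo $p_j$ for every $j$. All such numbers below are constants of the program.

Fix a row $l$ and write $\alpha_{lj}=(e^j,\xi^j)$. Set $w=\langle\zeta_{lj}\rangle$ and $v=0$, and read a copy of the code by (S1). For each coordinate $i$, first multiply $w$ by $\langle(-1)^{e^j_i}\rangle$ if $s_i=-1$. Then go through the digits of $r_i$ from the left. With $\beta_j$ the corresponding digit of $\xi^j_i$, perform
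\[
(v,w)\leftarrow\begin{cases}
(v+\langle1-\beta_j\rangle w,\ \langle\beta_j\rangle w)&\text{if the digit of $r_i$ is }1,\\
(v,\ \langle1-\beta_j\rangle w)&\text{if it is }0.
\end{cases}
\]
After the last digit set $(v,w)\leftarrow(0,v+w)$. Modulo $p_j$, the incoming value stays in $w$ while the digits agree. At the first disagreement it moves to $v$ if $r_i>\xi_i^j$, and is erased otherwise. So coordinate $i$ multiplies $w$ by $s_i^{e_i^j}\mathbf 1[\xi_i^j\le r_i]$ modulo $p_j$. After all $d$ coordinates, add $w+1$ to a register $U$.

The $h$ rows cost $\OO(hdb)$ instructions, and afterwards
\[
U\bmod p_j=h+\sum_l\zeta_{lj}\chi_{\alpha_{lj}}(s,r),
\]
because the right side lies in $[0,2h]$. Each digit multiplies $v+w$ by at most $2P$. Hence $0\le U<2^D$ for some $D=\OO(dbh\log2h)$.

It remains to add up the $h$ residues. Let $\ell$ be the least integer with $2^\ell>Dp_h$. Read the digits of $U$. Whenever the digit of $2^t$ is $1$, add the constant $\sum_j(2^t\bmod p_j)2^{(j-1)\ell}$ to a register $V$. No carries occur between blocks of $\ell$ digits, so the $j$-th block of $V$ is congruent to $U$ modulo $p_j$. Read the blocks in turn, reduce each modulo its prime, add the results and subtract $h^2$. This costs $\OO(D+h\ell)=\OO(dbh\log2h)$.
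\end{proof}

In Lemma \ref{lem:sparse} we have $\log2N=\OO(b)$. So Lemmas \ref{lem:code}--\ref{lem:sum} and Proposition \ref{prop:sim} give
\begin{equation}\label{eq:master}
\E_d(L,\delta)\le3\eps\quad\text{whenever}\quad L\ge Cd^2\Bigl(\min\{R,\sqrt{R\lambda}+\lambda\}+b^2\sqrt{N_0}\Bigr),
\end{equation}
where $N_0=\min\{db\,\eps^{-2},\,2^d(b+1)^{2d}\eps^{-1}\}$, and $\lambda=\infty$ if $\delta=0$.

For the lower bounds we count sign patterns, following \citet{gj}. By the theorem of \citet{warren}, in the form given there, $n$ polynomials of degree at most $D$ in $W$ variables realize at most $(CDn)^W$ sign vectors in $\{-1,0,1\}^n$.

\begin{lem}\label{lem:count}
Let $X\subset Q_\delta$ be finite and $0<\eps\le1$. Suppose that any two of $f_1,\dots,f_H\in\A_d$ differ by at least $4\eps$ at some point of $X$. If $\E_d(L,\delta)<\eps$, then
\[
\log H\le CdL\bigl(L+\log(|X|/\eps)\bigr).
\]
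\end{lem}

\begin{proof}
Take networks $g_j$ within $\eps$ of $f_j$. The vectors of signs of $g_j(x)-y$, over $x\in X$ and $y\in\eps\mathbb Z\cap[-2,2]$, are distinct. A network has $W=\OO(dL)$ parameters. Fix $x$ and one of the $2^{ML}$ ways of declaring each hidden variable active or inactive. Then the $ML$ preactivations, and the output minus $y$, become polynomials of degree at most $L+1$ in the parameters. There are at most $|X|2^{ML}(ML+5/\eps)$ such polynomials. Their signs determine the true activations, layer by layer, and hence the vector above. Warren's bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\E=\E_d(L,\delta)$. The constants $K,K_1$ below depend only on $d$.

\emph{Upper bound in (b).} We have $b^2\sqrt{N_0}=\OO_d(b^{d+2}\eps^{-1/2})$. The first entry of the minimum in \eqref{eq:master} then gives
\begin{equation}\label{eq:oneL}
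\E\le C_d/L\qquad\text{for every }\delta.
\end{equation}
So we may assume $\log m\le L/K$ with $K$ large. Put $\eps=K^2(\log m+(\log L)^{2d+4})/L^2$. Then $b=\OO_d(\log L)$ and $\lambda=\OO_d(\log m+\log L)$. The depth required in \eqref{eq:master} is $\OO_d(L/K+\log L)$, which is at most $L$ for large $K$ and $L$.

\emph{Upper bound on $\E$ in (a).} Put $n=\lfloor K^{-1}\min\{\nu,L^{1/(d+1)}\}\rfloor$ with $K$ large. If $n\ge\log2m$, Lemma \ref{lem:taylor} and Proposition \ref{prop:sim} give $\E\le2^{-n}$, which we combine with \eqref{eq:oneL}. Otherwise $n=\OO_d(\log L)$, and \eqref{eq:oneL} alone suffices.

\emph{Lower bound in (b).} Since $\E$ is nondecreasing in $m$, we may assume that $\Lambda=\log(m^d/L^2)$ is at most $L$. Let $\beta=8d$ and $J=\lfloor m/(2\log\beta)\rfloor$. For $0\le j<J$ put
\[
\psi_j(t)=t^{\beta^{2j}}-t^{\beta^{2j+2}},\qquad t_j=\exp(-\beta^{-2j-1})\le1-\beta^{-2J}\le1-\delta.
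\]
On $[0,1]$ the $\psi_j$ are nonnegative with sum at most $1$, and $\psi_j(t_j)=e^{-1/\beta}-e^{-\beta}\ge1-2/\beta$. Consider their $J^d$ tensor products and the grid $X=\{t_j\}^d$. Each product has norm $2^d$. At each grid point the corresponding product is at least $3/4$, so all the others add up to at most $1/4$.

Take any $n$ of the products and divide their sum by $2^dn$. This gives $\binom{J^d}{n}$ functions in $\A_d$, separated as in Lemma \ref{lem:count} with $\eps=2^{-d-3}/n$. Since $\log J^d\le3L$, the inequality $\E<\eps$ implies
\[
n\log(J^d/n)\le K_1L^2\qquad(1\le n\le J^d),
\]
with $K_1\ge1$ independent of $\kappa_d$. Now take $n=\lceil4K_1L^2/\Lambda\rceil$. We have $\Lambda\ge\log\kappa_d$ and $J^d\ge c_d2^\Lambda L^2$. For large $\kappa_d$ it follows that $n\le L^2$ and $\log(J^d/n)\ge\Lambda/2$, which contradicts the last display. Hence $\E\ge2^{-d-3}/n\ge c_d\Lambda/L^2$.

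\emph{Lower bound on $\E$ in (a).} Let $n\ge1$ be an integer, $D=\lceil nm/3\rceil$, and $t_j=\tanh(j/n)$ for $0\le j<D$. Since $1-\tanh u\ge e^{-2u}$ for $u\ge0$, these points lie in $[0,1-\delta]$. The Blaschke product $B_l(z)=\prod_{j\ne l}(z-t_j)/(1-t_jz)$ vanishes at $t_j$ for $j\ne l$, and
\[
|B_l(t_l)|=\prod_{j\ne l}\tanh\frac{|j-l|}{n}\ge\exp\Bigl(-2n\int_0^\infty\ln\coth u\,du\Bigr)\ge2^{-Cn}.
\]
Hardy's inequality \citep[Chapter 3]{duren} gives $\|g\|_\A\le|g(0)|+\frac12\int_0^{2\pi}|g'(e^{i\theta})|\,d\theta$ for $g$ holomorphic on the closed disc. For a finite Blaschke product the integral is $2\pi$ times the degree, so $\|B_l\|_\A\le\pi D$.

Tensor products of the functions $B_l/B_l(t_l)$ form a Lagrange basis on $X=\{t_j\}^d$. So any data on $X$ with values in $[0,\tau]$, where $\tau=(\pi D^22^{Cn})^{-d}$, are interpolated by an element of $\A_d$. Use the values $\tau2^{-n}\{1,\dots,2^n\}$. Then Lemma \ref{lem:count} applies with $\log H=nD^d$ and
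\[
\eps=\tau2^{-n-2}\ge2^{-C_d(n+\log m)}.
\]
Here $\log m=\OO_d(\log L)$, so $\E<\eps$ would imply $n^{d+1}m^d\le C_dL(L+n)$. For $n=\lceil K\nu\rceil$ this gives $K^{d+1}\le C_d(K+2)$, because $\nu\le L$. That is false for large $K$, so $\E\ge2^{-C_d(\nu+\log L)}$.
\end{proof}

The theorem is easiest to read along curves $\delta=\delta(L)$.

\begin{cor}
For fixed $d$ and $\alpha$, as $L\to\infty$, the error behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
margin & $\E_d(L,\delta)$\\ \hline
$\log(1/\delta)\le L^{1/d}$ & at most $\exp(-c_dL^{1/(d+1)})$\\
$\log(1/\delta)=L^\alpha$, \ $1/d\le\alpha<2/d$ & $\exp(-\Theta(L^{(2-d\alpha)/(d+1)}))$\\
$\log(1/\delta)=L^\alpha$, \ $\alpha>2/d$ & $L^{-2}$ up to powers of $\log L$\\
$\log\log(1/\delta)=L^\alpha$, \ $0<\alpha<1$ & $\Theta(L^{\alpha-2})$\\
$\log\log(1/\delta)\ge L$, \ or $\delta=0$ & $\Theta(L^{-1})$
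\end{tabular}
\end{center}
\end{cor}

\section{The convergence rate in arbitrary dimension}

The constants in Theorem \ref{thm:main} depend on $d$. On the closed cube this dependence is only polynomial.

\begin{thm}\label{thm:closed}
For all $d\ge1$ and $L\ge1$,
\[
\frac cL\le\E_d(L,0)\le\frac{Cd^6}{L}.
\]
\end{thm}

The lower bound has little to do with ReLU. Call a model $G(x,\theta)$, $\theta\in\mathbb R^W$, \emph{tame} if it is definable in an o-minimal expansion of the real field. By \citet{wilkie}, this covers every architecture built from arithmetic operations, roots, comparisons, exponentials and logarithms. We need one property of such models \citep[Theorem 1.1]{adhms}: on a finite set $Y$ of pairs $(x,y)$, the conditions $G(x,\theta)>y$ cut out at most $C_G|Y|^W$ subsets as $\theta$ varies.

\begin{thm}\label{thm:tame}
Every tame model with $W$ parameters satisfies
\[
\sup_{f\in\A_d}\ \inf_\theta\ \sup_{x\in[0,1]^d}|f(x)-G(x,\theta)|\ge\frac{d}{2(W+d)}.
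\]
\end{thm}

\begin{proof}
Let $n=\lfloor W/d\rfloor+1$, so that $W<dn\le W+d$. Suppose that the left side is less than $1/(2n)-1/\beta$ for some integer $\beta\ge2$. Put $t_l=\exp(-\beta^{-2l-1})$. Then $t_l^{\beta^{2j}}$ is within $1/\beta$ of $\mathbf 1[j\le l]$. Given $n$-element sets $S_i=\{j_{i,1}<\dots<j_{i,n}\}\subset\{1,\dots,J\}$ for $i=1,\dots,d$, define
\[
f(x)=\frac1n\sum_{a=1}^n\prod_{i=1}^dx_i^{\beta^{2j_{i,a}}}\in\A_d.
\]
At the point with $i$-th coordinate $t_l$ and all other coordinates $1$, the value of $f$ is within $1/\beta$ of $|S_i\cap[1,l]|/n$. Compare an approximant $G(\cdot,\theta)$ with the levels $(a-\frac12)/n$, $1\le a\le n$, at these $dJ$ points. The outcomes determine all the sets $S_i$. Therefore $\binom Jn^d\le C_G(dnJ)^W$, which is false for large $J$ because $dn>W$. Let $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
The class $\F_{L,M}$ is a tame model with $W=\OO(dL)$, which gives the lower bound.

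For the upper bound we use \eqref{eq:master} and $1/\eps\le R/d$. Choose an absolute constant $K$ such that $2^d(b+1)^{2d+4}\le2^b$ whenever $b\ge Kd\log2d$. For such $b$, the second entry of $N_0$ gives $b^2\sqrt{N_0}\le R$. For smaller $b$, the first entry gives $b^2\sqrt{N_0}\le b^{5/2}d^{-1/2}R=\OO(d^3R)$. So depth $\OO(d^5R)=\OO(d^6/\eps)$ suffices for error $3\eps$, for every $\eps\le1/2$. For $L=\OO(d^6)$ the claim follows from $\E_d(L,0)\le1$.
\end{proof}

The failure of exponential convergence is visible on single functions.

\begin{cor}
For every positive sequence $\eta_L\to0$ there is $f\in\A_d$ with $\dist_0(f,\F_{L,M})\ge\eta_L/L$ for infinitely many $L$.
\end{cor}

\begin{proof}
Otherwise the closed sets $\{f:\dist_0(f,\F_{L,M})\le K\eta_L/L\text{ for all }L\}$, $K\in\mathbb N$, cover the Banach space of absolutely convergent series. By Baire's theorem one of them contains a closed ball, of radius $\rho>0$ say. Taking differences of its elements gives $\E_d(2L,0)\le2K\eta_L/(\rho L)$, contrary to Theorem \ref{thm:closed}.
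\end{proof}

Finally, in high dimension even a wide margin does not improve the exponent, as long as the depth is subexponential in $d$.

\begin{cor}
Let $d,L\to\infty$ with $\log d=o(\log L)$ and $\log L=o(d)$. Then $\E_d(L,\delta)=L^{-1+o(1)}$, uniformly for $0\le\delta\le1/2$.
\end{cor}

\begin{proof}
Theorem \ref{thm:closed} gives the upper bound. For the lower bound let $X=\{\pm\frac12\}^d$ and $D=KdL^2$, with $K$ a large fixed integer. Let $k$ be least with $\binom dk\ge D$. Since $\binom dk\ge(d/k)^k$ and $\log L=o(d)$, we have $k=o(\log L)$.

Choose $D$ multilinear monomials of degree $k$. They are orthogonal on $X$ and have modulus $2^{-k}$ there. By the Gilbert--Varshamov bound there are $2^{cD}$ coefficient vectors in $\{\pm1/D\}^D$, any two of which differ in at least $D/4$ places. The corresponding elements of $\A_d$ differ by at least $2^{-k}D^{-1/2}$ in root mean square on $X$. Put $\eps=2^{-k-2}D^{-1/2}=L^{-1+o(1)}$. If $\E_d(L,\delta)<\eps$, Lemma \ref{lem:count} eventually gives $cD\le CdL^2$, which is false for large $K$.
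\end{proof}

\end{document}
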